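\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\noindent{\sffamily\bfseries\Large A short proof that global-null $p$-values are valid following Wald selection}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A group of coefficients is often examined individually only after an aggregate test has rejected. Heller, Meir and Chatterjee showed that if this is the Wald test, then a conditional $p$-value computed as though all the coefficients were zero is valid whatever the other coefficients are. We give a short, self-contained proof. Signal in the other coefficients adds an independent nonnegative term to the Wald statistic, so its only effect is to lower the selection threshold, and a lower threshold can only make a null coefficient look less extreme. The proof uses no polyhedral lemma, truncated normal distribution or likelihood ratio ordering. It carries over to selection by an $F$-test. An example shows that the result fails for general quadratic tests.
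\end{abstract}

\section{Introduction}

Genetic association studies commonly test a gene as a whole, and look at its variants only if the gene is significant. The second step reuses the data that passed the first, so the usual $p$-values of the variants are too small. Computing them conditionally on selection removes this bias, but the conditional distribution for one variant depends on the unknown effects of all the others.

The difficulty goes back at least to \citet{Olshen73}, who studied coverage after a significant $F$-test. The standard remedy is to condition further, until the nuisance parameters drop out \citep{Fithian14,Lee16}. \citet{Heller18} treated selection by an aggregate of independent test statistics. \citet{HMC}, henceforth HMC, allowed correlated normal estimates, and \citet{McGough25} treated selection by the $F$-test with unknown variance.

HMC also proposed a second remedy, which avoids the further conditioning: set the nuisance parameters to zero. Their main theoretical result, Theorem 3.2, says that after Wald selection this choice is least favorable. It is the finite-sample justification of their hybrid test. Their proof reduces the problem to a truncated normal distribution by the polyhedral lemma, and then compares the random truncation limits under different parameter values. As we explain in Remark \ref{rem-compare}, that comparison also needs a likelihood ratio ordering to be complete. We know of no other proof. Our references to HMC are to the arXiv version of November 2017.

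In this note we prove the theorem by a different route. If the coefficient under test is zero, then its squared $z$-statistic and the Wald statistic are jointly distributed as
$$
(UR,\;R+D),
$$
where $U$, $R$ and $D$ are independent and nonnegative. The nuisance parameters enter only through $D$, which vanishes under the global null. So they merely replace the selection event $R>s$ by the weaker event $R>s-D$, and the theorem follows. The representation combines two classical facts. One is that the length and direction of a standard normal vector are independent. The other is that a noncentral chi-square variable is a central one plus an independent nonnegative term \citep{Siegel79,Hjort88}. Our contribution is to apply them to this problem.

We fix notation in \S~\ref{sec-model} and state the testing results in \S~\ref{sec-testing}. In \S~\ref{sec-estimation} we derive HMC's line search for the conditional maximum likelihood estimator, and \S~\ref{sec-discuss} is a brief discussion. The proof of the main theorem is Appendix \ref{app-main}, which uses no other result of this note or of HMC.

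\section{The set-up and the inferential goals}\label{sec-model}

We observe $\hat\beta\sim N_m(\beta,\Sigma)$, where $\Sigma$ is known and positive definite. The aggregate statistic is $S=\hat\beta'K\hat\beta$ for a nonzero positive semi-definite matrix $K$, and the Wald test is the case $K=\Sigma^{-1}$. For a fixed level $t_1\in(0,1]$, let $s_1\ge0$ be the $1-t_1$ quantile of $S$ under the global null $\beta=0$. The group is selected if $S>s_1$.

Write $SE_j^2=\Sigma_{jj}$ and $Z_j=\hat\beta_j/SE_j$, and let $e_j$ be the $j$th coordinate vector. The goal is to test $H_j:\beta_j=0$ in a selected group. We call a $p$-value $P$ \emph{valid} if
$$
\Pr\nolimits_\beta(P\le x\mid S>s_1)\le x
\qquad\text{for all }x\in[0,1]\text{ and all }\beta\text{ with }\beta_j=0.
$$

\section{Testing following selection}\label{sec-testing}

The hybrid test of HMC combines two $p$-values. We recall the first in \S~\ref{subsec-poly}. The second is the subject of the main theorem in \S~\ref{subsec-hybrid}, which we extend to unknown variance in \S~\ref{subsec-F}.

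\subsection{The polyhedral $p$-value}\label{subsec-poly}

Let $TN(\mu,\sigma^2,\mathcal A)$ be the $N(\mu,\sigma^2)$ distribution conditioned on the set $\mathcal A$. The following is Theorem 3.1 of HMC. We need it only for Corollary \ref{cor-hybrid}.

\begin{theorem}\label{thm-poly}
For $\eta\ne0$, put $c=\Sigma\eta/(\eta'\Sigma\eta)$ and $W=\hat\beta-c\,\eta'\hat\beta$. Given $W$ and $S>s_1$, the distribution of $\eta'\hat\beta$ is $TN(\eta'\beta,\eta'\Sigma\eta,\mathcal A(W))$, where
$$
\mathcal A(w)=\{y\in\mathbb R:(w+cy)'K(w+cy)>s_1\}.
$$
\end{theorem}
Appendix \ref{app-poly} gives the standard argument of \citet{Lee16}, for which we claim no novelty.

Take $\eta=e_j$, and let $P_j'$ be the upper tail probability of $TN(0,SE_j^2,\mathcal A(W))$ at $\hat\beta_j$. Under $H_j$ it is uniform given $W$ and selection, so it is valid.

\subsection{The global-null and hybrid $p$-values}\label{subsec-hybrid}

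The global-null $p$-value conditions on selection alone. It is
\begin{equation}\label{eq-GN}
P'_{j,GN}=G(Z_j^2),\qquad\text{where}\quad G(b)=\Pr\nolimits_0(Z_j^2\ge b\mid S>s_1).
\end{equation}
This agrees with equation (3.3) of HMC, because the unadjusted two-sided $p$-value is a strictly decreasing function of $Z_j^2$. We can now state the main theorem.

\begin{theorem}\label{thm-main}
Let $S=\hat\beta'\Sigma^{-1}\hat\beta$, and let $\beta$ be any vector with $\beta_j=0$. Then for every $s\in[0,s_1]$,
$$
\Pr\nolimits_\beta(P'_{j,GN}\le x\mid S>s)\le x\qquad\text{for all }x\in[0,1].
$$
\end{theorem}
The proof is in Appendix \ref{app-main}.

The case $s=s_1$ is validity given selection, which is the sense in which HMC use their Theorem 3.2. The case $s=0$ is the unconditional inequality, which is how they display it. A union bound now gives the validity of their hybrid test.

\begin{corollary}\label{cor-hybrid}
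After Wald selection, $2\min(P_j',P'_{j,GN})$ is a valid $p$-value for $H_j$.
\end{corollary}

\begin{remark}\label{rem-compare}
The proof of HMC starts from Theorem \ref{thm-poly} and shows that the rejection probability given $W$ and selection decreases in $Q=W'\Sigma^{-1}W$. It then uses the fact that $Q$ is stochastically smallest at $\beta=0$. However, the average over $Q$ is taken given selection. This reweights the distribution of $Q$ by $q(Q)$, where $q(r)=\Pr(\chi_1^2>s_1-r)$, and reweighting need not preserve stochastic order. Explicitly, with $p=\Pr(\chi^2_1\ge b)$,
$$
\Pr\nolimits_\beta(Z_j^2\ge b\mid S>s_1)=\frac{E\min\{p,q(Q)\}}{E\,q(Q)} .
$$
Take $p=0.1$. If $q(Q)$ were equally likely to be $0.01$ or $1$, this ratio would be $11/101$. If it were equally likely to be $0.1$ or $1$, so that $Q$ is stochastically larger, the ratio would rise to $2/11$. The argument can be completed by showing that the noncentral chi-square family has a monotone likelihood ratio, an ordering that does survive reweighting. Our proof avoids both this step and the reduction to Theorem \ref{thm-poly}.
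\end{remark}

For other positive definite matrices $K$, HMC justify $P'_{j,GN}$ only in large samples, with $t_1$ fixed. The next example shows that Theorem \ref{thm-main} does not extend to all such $K$.

\begin{example}\label{ex-K}
Let $\Sigma=I_4$, $\beta=(0,\theta,0,0)'$ and
$$
S=h(\hat\beta_1,\hat\beta_2)+\hat\beta_3^2+\hat\beta_4^2,\qquad h(y)=(y_1^2+y_1y_2+y_2^2)/2 .
$$
The sum $\hat\beta_3^2+\hat\beta_4^2$ is exponential with mean $2$. So given selection, $(\hat\beta_1,\hat\beta_2)$ has density proportional to
$$
\exp\left\{-\tfrac12y_1^2-\tfrac12(y_2-\theta)^2+\tfrac12\min(h(y),s_1)\right\}.
$$
As $t_1\to0$ we have $s_1\to\infty$, and this function increases to a multiple of a normal density whose first marginal is $N(4\theta/3,\,8/3)$. By monotone convergence, the conditional distribution of $\hat\beta_1$ tends to this marginal in total variation. The case $\theta=0$ gives the limiting critical value, and so for $0<x<1$,
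$$
\Pr\nolimits_\beta(P'_{1,GN}\le x\mid S>s_1)\longrightarrow
\Pr\left(\bigl|N(\theta\sqrt{2/3},\,1)\bigr|\ge \Phi^{-1}(1-x/2)\right).
$$
Although $H_1$ is true, this limit exceeds $x$ for every $\theta\neq0$, and it tends to $1$ as $\theta\to\infty$.
\end{example}

\subsection{Selection with unknown variance}\label{subsec-F}

Suppose now that $\hat\beta\sim N_m(\beta,\sigma^2\Sigma)$ with $\sigma$ unknown, and that we observe an independent $V\sim\sigma^2\chi^2_\nu$, as in linear regression. Keep $Z_j=\hat\beta_j/\sqrt{\Sigma_{jj}}$ and $S=\hat\beta'\Sigma^{-1}\hat\beta$. The $F$-test selects the group if $S/V>f$, for a constant $f\ge0$. \citet{McGough25} obtain an exact test here by conditioning on further statistics. Our argument shows that the global-null calibration is valid as well.

\begin{theorem}\label{thm-F}
Let $G_F(b)=\Pr_0(Z_j^2/V\ge b\mid S/V>f)$, which does not depend on $\sigma$. If $\beta_j=0$, then
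$$
\Pr\nolimits_{\beta,\sigma}\bigl(G_F(Z_j^2/V)\le x\mid S/V>f\bigr)\le x\qquad\text{for all }x\in[0,1].
$$
\end{theorem}
The proof is in Appendix \ref{app-F}.

\section{Estimation following selection}\label{sec-estimation}

We return to known variance, and write $\ell$ for the normal log-likelihood. The conditional maximum likelihood estimator maximizes $\ell(\beta)-\log\Pr_\beta(S>s_1)$. HMC's Theorem 4.1 reduces this to a one-dimensional problem, by nested optimization and Tikhonov regularization. The triangle inequality is enough.

\begin{theorem}\label{thm-line}
After Wald selection, the conditional likelihood attains its maximum, and every maximizer has the form $\lambda\hat\beta$ with $\lambda\in[0,1]$.
\end{theorem}
The proof is in Appendix \ref{app-line}.

\section{Discussion}\label{sec-discuss}

The proof of Theorem \ref{thm-main} uses the Wald form twice. It lets us separate the nuisance signal as an additive term, and under the global null it makes selection depend only on the length of the whitened estimate. For a general quadratic test, signal in one coefficient can instead shift the post-selection mean of another, as in Example \ref{ex-K}. The polyhedral $p$-value remains valid in that case. It would be useful to know which matrices $K$ keep the global null least favorable.

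\appendix

\section{Proof of Theorem \ref{thm-poly}}\label{app-poly}

Since $\mathrm{Cov}(W,\eta'\hat\beta)=\Sigma\eta-c\,\eta'\Sigma\eta=0$, the variable $\eta'\hat\beta$ is independent of $W$. So given $W=w$ it is still $N(\eta'\beta,\eta'\Sigma\eta)$, and the event $S>s_1$ is the event $\eta'\hat\beta\in\mathcal A(w)$. \qed

\medskip
If $c'Kc>0$, then $\mathcal A(w)$ is the complement of the interval between the real roots of $(w+cy)'K(w+cy)=s_1$, or the whole line if there are none. This is the description given by HMC. If $c'Kc=0$, then $S=W'KW$ and there is no truncation.

\section{Proof of Theorem \ref{thm-main}}\label{app-main}

\emph{Step 1: the signal adds an independent term to $S$.}
Let $X_1,\dots,X_m$ be independent standard normal variables, and put $\delta^2=\beta'\Sigma^{-1}\beta$. Independently, let $D\ge0$ be a sum of a Poisson$(\delta^2/2)$ number of independent $\chi_2^2$ variables. Then
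\begin{equation}\label{eq-split}
(X_m+\delta)^2\eqd X_m^2+D,
\end{equation}
because both sides have Laplace transform $(1+2t)^{-1/2}\exp\{-\delta^2t/(1+2t)\}$.

The vector $Y=\Sigma^{-1/2}\hat\beta$ has identity covariance, $S=\|Y\|^2$, and $Z_j$ is the coordinate of $Y$ along the unit vector $\Sigma^{1/2}e_j/SE_j$. The mean of $Y$ has length $\delta$, and is orthogonal to this vector because $\beta_j=0$. Rotate so that this vector is the first axis and the mean lies along the last. (If $m=1$, the mean is zero.) By \eqref{eq-split},
\begin{equation}\label{eq-rep}
(Z_j^2,\,S)\eqd\bigl(X_1^2,\;X_1^2+\dots+X_{m-1}^2+(X_m+\delta)^2\bigr)\eqd(UR,\;R+D),
\end{equation}
where $R=\|X\|^2$ and $U=X_1^2/R$. The length and direction of $X$ are independent, so $U$, $R$ and $D$ are independent. Under the global null $D=0$, so $G(b)=\Pr(UR\ge b\mid R>s_1)$.

\medskip\noindent
\emph{Step 2: a lower threshold gives a smaller tail.}
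For any $a$, the probability
$$
\Pr(R\ge a\mid R>v)=\min\left\{1,\frac{\Pr(R\ge a)}{\Pr(R>v)}\right\}
$$
is nondecreasing in $v$. Putting $a=b/U$ and averaging over $U$ gives
\begin{equation}\label{eq-key}
\Pr(UR\ge b,\;R>v)\le G(b)\,\Pr(R>v)\qquad\text{for all real }v\le s_1.
\end{equation}
Now put $v=s-D\le s_1$ and average over $D$. By \eqref{eq-rep},
\begin{equation}\label{eq-tail}
\Pr\nolimits_\beta(Z_j^2\ge b,\;S>s)\le G(b)\,\Pr\nolimits_\beta(S>s).
\end{equation}

\medskip\noindent
\emph{Step 3: from tails to $p$-values.}
The function $G$ is continuous and decreases to $0$. For $x>0$, let $b$ be the smallest nonnegative number with $G(b)\le x$. Then $\{P'_{j,GN}\le x\}=\{Z_j^2\ge b\}$, and \eqref{eq-tail} is the claim. The case $x=0$ follows by letting $x\downarrow0$. \qed

\section{Proof of Theorem \ref{thm-F}}\label{app-F}

By scaling we may take $\sigma=1$. Use \eqref{eq-rep}, with $V$ independent of $(U,R,D)$, and put $\tilde R=R/V$ and $L=R+V$. The ratio and the sum of two independent chi-square variables are independent, so $U$, $\tilde R$ and $(L,D)$ are independent. The test statistic becomes $U\tilde R$. Since $V=L/(1+\tilde R)$, the selection event $(R+D)/V>f$ becomes
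$$
\tilde R>\frac{fL-D}{L+D}.
$$
The right side is at most $f$, with equality under the global null. Inequality \eqref{eq-key} used only the independence of $U$ and $R$, so it holds with $\tilde R$, $f$ and $G_F$ in place of $R$, $s_1$ and $G$. Put $v=(fL-D)/(L+D)$, average over $(L,D)$, and finish as in Step 3. \qed

\section{Proof of Theorem \ref{thm-line}}\label{app-line}

Write $\|y\|_\Sigma^2=y'\Sigma^{-1}y$. For any $\beta$, rotation and \eqref{eq-split} give $S\eqd R+D$. The Poisson count in $D$ is stochastically increasing in $\delta=\|\beta\|_\Sigma$, so $\Pr_\beta(S>s_1)=\pi(\|\beta\|_\Sigma)$ for a positive, continuous, nondecreasing function $\pi$. Up to a constant, the conditional log-likelihood is
$$
-\tfrac12\|\hat\beta-\beta\|_\Sigma^2-\log\pi(\|\beta\|_\Sigma).
$$
Given $\beta$, put $\lambda=\min\{1,\|\beta\|_\Sigma/\|\hat\beta\|_\Sigma\}$. Then $\|\lambda\hat\beta\|_\Sigma\le\|\beta\|_\Sigma$, and
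$$
\|\hat\beta-\lambda\hat\beta\|_\Sigma=\max\{0,\|\hat\beta\|_\Sigma-\|\beta\|_\Sigma\}\le\|\hat\beta-\beta\|_\Sigma ,
$$
with strict inequality unless $\beta$ lies on the segment from $0$ to $\hat\beta$. So every point off this segment is strictly worse than some point on it. The maximum over the segment is attained by continuity. \qed

\begin{thebibliography}{99}

\bibitem[Fithian et~al.(2014)]{Fithian14}
Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

\bibitem[Heller et~al.(2018)]{Heller18}
Heller, R., Chatterjee, N., Krieger, A. and Shi, J. (2018). Post-selection inference following aggregate level hypothesis testing in large-scale genomic data. \emph{J. Amer. Statist. Assoc.} 113, 1770--1783.

\bibitem[Heller, Meir and Chatterjee(2017)]{HMC}
Heller, R., Meir, A. and Chatterjee, N. (2017). Post-selection estimation and testing following aggregated association tests. arXiv:1711.00497. Journal version: \emph{J. R. Stat. Soc. B} 81 (2019), 547--573.

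\bibitem[Hjort(1988)]{Hjort88}
Hjort, N.~L. (1988). The eccentric part of the noncentral chi square. \emph{Amer. Statist.} 42, 130--132.

\bibitem[Lee et~al.(2016)]{Lee16}
Lee, J.~D., Sun, D.~L., Sun, Y. and Taylor, J.~E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 907--927.

\bibitem[McGough et~al.(2025)]{McGough25}
McGough, O., Witten, D. and Kessler, D. (2025). Conditional inference for F-screening in linear regression. arXiv:2505.23113.

\bibitem[Olshen(1973)]{Olshen73}
Olshen, R.~A. (1973). The conditional level of the $F$-test. \emph{J. Amer. Statist. Assoc.} 68, 692--698.

\bibitem[Siegel(1979)]{Siegel79}
Siegel, A.~F. (1979). The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. \emph{Biometrika} 66, 381--386.

\end{thebibliography}

\end{document}
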